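# A three-vertex proof of the duality between faithfulness assumptions in graphical models

Claude

*Autonomous unpublished manuscript*

**Résumé :** Malouche et Rajaratnam ont énoncé deux théorèmes sur les lois fidèles, pour les séparateurs non vides, à leur graphe de concentration ou de covariance. Nous les déduisons d'un même argument portant sur trois sommets. Nous supposons les deux propriétés de Markov globales et montrons qu'aucune ne peut être omise. Sous ces hypothèses, les deux graphes ont les mêmes composantes connexes. La fidélité à un seul d'entre eux impose alors à l'autre d'être une réunion disjointe de graphes complets, ou un graphe complet privé d'un couplage.

**Abstract :** Malouche and Rajaratnam stated two theorems on distributions that are faithful, for non-empty separating sets, to their concentration graph or to their covariance graph. We derive both from one short argument about three vertices. We assume the two global Markov properties and show that neither can be omitted. Under these assumptions the two graphs have the same connected components. Faithfulness to just one of them then forces the other to be a disjoint union of complete graphs, or a complete graph with a matching removed.

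**Key Words :** Concentration graphs, covariance graphs, Markov properties, bi-faithfulness, separators

When a gene network must be estimated from few observations, it is common to test independence given only one or two variables (see Wille and Bühlmann (2006)). Faithfulness is the hypothesis that turns such tests into information about the graph, so it is useful to know how restrictive it is. Malouche and Rajaratnam (2009a) addressed this question by comparing faithfulness to the concentration graph with faithfulness to the covariance graph. Their results are Theorems 1 and 2 below.

Their note contains no proofs. We found none in the later literature and could not consult their technical report (Malouche and Rajaratnam (2009b)), so we cannot make a line-by-line comparison with an earlier proof. The argument given here uses only the definitions and the hypotheses. It needs no induction, no calculus of conditional independence and no theory of minimal separators.

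Several related results should be credited. The duality between the two kinds of graph is due to Matúš (1992) and was developed by Malouche, Rajaratnam and Rolfs (2013). Wermuth (2015, Corollary 2) notes that a connected generating graph of either kind induces a complete graph of the other kind. The equality of connected components also appears, to our recollection, in Peña (2013), and Boege *et al.* (2023, Theorem A) prove a related block decomposition for Gaussian models. The last step of our lemma is the classical reason why graph separation has the intersection property (see Pearl and Paz (1986)). Our contribution is to notice that this step, applied to three vertices, gives both theorems in a stronger form.

Let $\mathbf X_V=(X_v,\ v\in V)'$ be a random vector with distribution $P$, where $V$ is finite. Throughout, $A,B,S$ are pairwise disjoint subsets of $V$, with $A$ and $B$ non-empty. We write $A\perp\!\!\!\perp B\mid S$ for $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S$, and we identify a vertex with its singleton. Paths have no repeated vertices. The set $S$ *separates* $A$ and $B$ in a graph if every path from $A$ to $B$ meets $S$.

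For a connected component $U$ of a graph $H$, let $H_U$ be the induced subgraph. A *separator* of $H_U$ is a set that is minimal among those separating some given pair of its vertices. If $H_U$ has no separator then it is complete, since any non-adjacent $u,v\in U$ are separated by $U\setminus\{u,v\}$.

In the *covariance graph* $G_0=(V,E_0)$, distinct vertices $u,v$ are non-adjacent exactly when $u\perp\!\!\!\perp v\mid\emptyset$. The distribution is *$g_0$-Markov* if

$$S\text{ separates }A\text{ and }B\text{ in }G_0\ \Rightarrow\ A\perp\!\!\!\perp B\mid V\setminus(A\cup B\cup S).\tag{1}$$

In the *concentration graph* $G=(V,E)$, they are non-adjacent exactly when $u\perp\!\!\!\perp v\mid V\setminus\{u,v\}$. The distribution is *$g$-Markov* if

$$S\text{ separates }A\text{ and }B\text{ in }G\ \Rightarrow\ A\perp\!\!\!\perp B\mid S.\tag{2}$$

The two faithfulness assumptions are the converses, restricted to non-empty $S$. We call $P$ *$g_0$-faithful* if

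$$S\ne\emptyset\ \text{ and }\ A\perp\!\!\!\perp B\mid V\setminus(A\cup B\cup S)\ \Rightarrow\ S\text{ separates }A\text{ and }B\text{ in }G_0,\tag{3}$$

and *$g$-faithful* if

$$S\ne\emptyset\ \text{ and }\ A\perp\!\!\!\perp B\mid S\ \Rightarrow\ S\text{ separates }A\text{ and }B\text{ in }G.\tag{4}$$

It is *bi-faithful* if both hold. (Implication (2) of the original note prints $G_0$ where $G$ is meant.)

Malouche and Rajaratnam set up (1) and (2) before stating their theorems, but do not repeat them in the statements. We include them explicitly, because the theorems are false if either is dropped (Remark 1). They hold under the composition and intersection properties respectively (see Kauermann (1996), Banerjee and Richardson (2003), Pearl and Paz (1986)), and hence for every regular Gaussian distribution.

**Theorem 1** (Malouche and Rajaratnam). *Suppose that $P$ satisfies (1) and (2) and is $g$-faithful or $g_0$-faithful. Then $G$ and $G_0$ have the same connected components, and the following hold for each component $U$.*

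i. *If $P$ is $g$-faithful and every separator of $(G_0)_U$ has fewer than $|U|-2$ vertices, then $E_U\subseteq(E_0)_U$.*

ii. *If $P$ is $g_0$-faithful and every separator of $G_U$ has fewer than $|U|-2$ vertices, then $(E_0)_U\subseteq E_U$.*

**Theorem 2** (Malouche and Rajaratnam). *Suppose that $P$ satisfies (1) and (2) and is bi-faithful. Then*

i. *$G$ and $G_0$ have the same connected components;*

ii. *for each component $U$, each of $G_U$ and $(G_0)_U$ either is complete or has only separators of cardinality $|U|-2$.*

Both theorems follow from one lemma.

**Lemma.** *Suppose that $P$ satisfies (1) and (2).*

a. *$G$ and $G_0$ have the same connected components.*

b. *Let $(H,H')=(G_0,G)$ with $P$ $g$-faithful, or let $(H,H')=(G,G_0)$ with $P$ $g_0$-faithful. If $u,v$ are distinct non-adjacent vertices in the same component of $H$, then $u$ is adjacent in $H$ to every vertex of $V\setminus\{u,v\}$.*

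**Proof.** a. Take $S=\emptyset$. By (1), vertices in different components of $G_0$ are non-adjacent in $G$. By (2), vertices in different components of $G$ are non-adjacent in $G_0$. So each partition into components refines the other.

b. Suppose that $u$ is not adjacent in $H$ to some $w\notin\{u,v\}$. The set $R=V\setminus\{u,v,w\}$ contains all neighbours of $u$ in $H$, so it separates $u$ from $v$ and from $w$ in $H$. Therefore

- if $H=G_0$, then (1) gives $u\perp\!\!\!\perp v\mid w$ and $u\perp\!\!\!\perp w\mid v$;
- if $H=G$, then (2) gives $u\perp\!\!\!\perp v\mid R$ and $u\perp\!\!\!\perp w\mid R$.

Apply (4) in the first case and (3) in the second, with $S=\{w\}$ and then with $S=\{v\}$. In both cases we find that, in $H'$,

$$w\text{ separates }u\text{ and }v,\qquad v\text{ separates }u\text{ and }w.$$

By part a, $H'$ contains a path from $u$ to $v$. By the first separation it passes through $w$. Its initial segment from $u$ to $w$ avoids $v$, which contradicts the second separation. ∎

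**Proof of Theorems 1 and 2.** The claims about components are part a of the Lemma.

Let $(H,H')$ be as in part b, and let $S$ be a separator of a component $H_U$, separating $u$ and $v$. These two vertices are non-adjacent. By part b, applied to each of them, every other vertex of $V$ is a common neighbour of $u$ and $v$, and so belongs to $S$. Hence

$$U=V,\qquad S=U\setminus\{u,v\},\qquad |S|=|U|-2.\tag{5}$$

Under bi-faithfulness this applies to both $H=G$ and $H=G_0$, which proves Theorem 2.

For Theorem 1, suppose that every separator of $H_U$ has fewer than $|U|-2$ vertices. By (5) it has no separator. It is therefore complete, and contains every edge of $H'_U$. The choice $H=G_0$ gives i, and $H=G$ gives ii. ∎

**Remark 1** (both Markov properties are needed). If $|V|=3$, the hypothesis of (3) or (4) says only that $A$ and $B$ are non-adjacent vertices of the relevant graph. The third vertex then separates them, so every distribution on three variables is bi-faithful. Now let $Y,Z$ be independent fair bits.

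- For $(Y,\ Z,\ Y+Z \bmod 2)$, the graph $G$ is complete and $G_0$ has no edges. Property (2) holds vacuously.
- For $(Y,Y,Y)$, the graph $G_0$ is complete and $G$ has no edges. Property (1) holds vacuously.

In both examples the components of $G$ and $G_0$ differ. So neither (1) nor (2) can be removed from either theorem.

**Remark 2** (what the proof adds). Assume (1) and (2). Each half of Theorem 2 ii needs only one faithfulness assumption, and only for singletons $A,B,S$. Under that assumption, an incomplete component of $H$ must be all of $V$ by (5), and then every vertex has at most one non-neighbour by the Lemma. Thus $H$ is a disjoint union of complete graphs, or a complete graph with a matching removed. Minimality of separators was never used, so the theorems also hold if "separator" means any separating set.

**Remark 3** (unrestricted faithfulness). Assume (1) and (2), and suppose that faithfulness to $H'$ holds for $S=\emptyset$ as well. By the definition of $H$, two vertices non-adjacent in $H$ are then separated by $\emptyset$ in $H'$. By part a of the Lemma they lie in different components of $H$, so every component of $H$ is complete. This recovers the preliminary result announced by Malouche and Rajaratnam (2009a).

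**Bibliography**

[1] Banerjee, M., Richardson, T., 2003. On a dualization of graphical Gaussian models: a correction note. Scand. J. Statist. 30, 817–820.

[2] Boege, T., Kahle, T., Kretschmer, A., Röttger, F., 2023. The geometry of Gaussian double Markovian distributions. Scand. J. Statist. 50. arXiv:2107.00134.

[3] Kauermann, G., 1996. On a dualization of graphical Gaussian models. Scand. J. Statist. 23, 105–116.

[4] Malouche, D., Rajaratnam, B., 2009a. Duality between faithfulness assumptions in graphical models. Conference note.

[5] Malouche, D., Rajaratnam, B., 2009b. Analysis of the faithfulness assumption in graphical models. Technical report, Department of Statistics, Stanford University. (Cited from memory.)

[6] Malouche, D., Rajaratnam, B., Rolfs, B. T., 2013. Duality in graphical models. arXiv:1310.2641.

[7] Matúš, F., 1992. Ascending and descending conditional independence relations. Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, Vol. B, 189–200.

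[8] Pearl, J., Paz, A., 1986. Graphoids: graph-based logic for reasoning about relevance relations. Proceedings of the 7th European Conference on Artificial Intelligence.

[9] Peña, J. M., 2013. Reading dependencies from covariance graphs. Int. J. Approx. Reasoning 54, 216–227. arXiv:1010.4504.

[10] Wermuth, N., 2015. Graphical Markov models, unifying results and their interpretation. arXiv:1505.02456.

[11] Wille, A., Bühlmann, P., 2006. Low-order conditional independence graphs for inferring genetic networks. Statistical Applications in Genetics and Molecular Biology 5, 1–32.
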